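\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Plan}{\textsc{ApproxPlan}}

\title{Maximum Entropy Exploration with Few Samples and Few Planning Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with a planning oracle seeks a policy whose state distribution maximizes a concave functional. How much must it observe of the policies that the planner returns? For a $\beta$-smooth functional, the method of Hazan, Kakade, Singh and Van Soest makes $\tO(\beta/\eps)$ planning calls and spends $\tO(\beta^3/\eps^3)$ episodes on density estimation. We show that $O(\beta/\eps)$ sampled states suffice in total, and that this is optimal. With $\tO(\beta/\eps)$ samples, the number of planning calls can be reduced to $\tO(\min\{\beta/\eps,S^2\})$, where $S$ is the number of states. For the entropy, where their bounds are $\tO(S/\eps^2)$ calls and $\tO(S^3/\eps^6)$ episodes, we give one algorithm that uses $O(S\log(1/\eps))$ calls and $\tO(S/\eps)$ samples. Both counts are optimal up to logarithmic factors.
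\end{abstract}

\section{Introduction}
An agent that receives no reward can still pursue a goal defined by where it spends its time, such as visiting all states as evenly as possible. How accurately must it know its own behavior in order to do so?

Hazan, Kakade, Singh and Van Soest \cite{HKSV} reduced such problems to ordinary planning. Their algorithm estimates the state distribution of the current policy, gives the gradient of the objective to a planner as a reward, and mixes in the answer. Its analysis pays for estimation error to first order, so every iteration needs a very accurate estimate. The number of iterations, each a complete planning problem, is polynomial in $1/\eps$.

We show that estimation error need only be paid for to second order. As a result, an $\eps$-optimal policy can be found from a number of samples of order $1/\eps$. This is in general too few even to estimate that policy's objective value to within $\eps$. We also show that this sample rate is compatible with a number of planning calls that is polylogarithmic in $1/\eps$.

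\subsection{Informal statement of contributions}
We access the environment in two ways.

\textbf{Approximate planning oracle:} This is the oracle of \cite{HKSV}, used at the same tolerance $0.1\eps$. As in their main theorem, we count calls to it and not the work done inside it.

\textbf{State samples:} We may run a policy and record one state drawn from its state distribution. This replaces the density oracle of \cite{HKSV}, which is itself implemented there by sampling episodes.

\begin{theorem}[Main Theorem - Informal]
For every concave $\beta$-smooth functional, an $\eps$-optimal policy can be found from $\tO(\beta/\eps)$ samples and $\tO(\min\{\beta/\eps,S^2\})$ planning calls. For the entropy, $\tO(S/\eps)$ samples and $O(S\log(1/\eps))$ calls suffice.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Objective & Result & Planning calls & Samples\\
\midrule
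$\beta$-smooth & \cite{HKSV} & $O(\kappa\log(B/\eps))$ & $\tO(\kappa^3)$\\
& Theorem~\ref{main}(A) & $O(\kappa)$ & $O(\kappa)$\\
& Theorem~\ref{main}(B), $S\le T\le S^2$ & $\tO(T)$ & $\tO(T+\kappa S^2/T)$\\
& Theorem~\ref{lower} & $\Omega(\min\{\kappa,S\})$ & $\Omega(\kappa)$\\
\midrule
Entropy & \cite{HKSV} & $\tO(S/\eps^2)$ & $\tO(S^3/\eps^6)$\\
& Corollary~\ref{entropy} & $O(S\log(1/\eps))$ & $\tO(S/\eps)$\\
& Theorem~\ref{lower} & $\Omega(S)$ & $\Omega(S/\eps)$\\
\bottomrule
\end{tabular}
\caption{Bounds at constant confidence. Here $\kappa=\beta/\eps$, and $B$ bounds the gradient.}
\end{table}

The entropy case is thus settled up to logarithms, and the smooth case is settled up to constants when $S\ge\beta/\eps$. For smaller $S$, we do not determine whether $\tO(S)$ calls are compatible with the optimal number of samples for every smooth functional.

\subsection{Related work}
\textbf{Frank--Wolfe \& Convex MDPs:} With exact state distributions, $O(\beta/\eps)$ calls follow from the standard Frank--Wolfe analysis, and this is optimal in high dimension \cite{Jaggi,Lan}. Dual and game-theoretic readings of the method appear in \cite{Bach,Zahavy}.

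\textbf{Learning from Observed Frequencies:} Running Frank--Wolfe on observed frequencies is an existing idea; see \cite{AD,BP,Cheung,MJK} for versions of it. The closest work on entropy is EntGame \cite{Tiapkin}, which plays the prediction game of \cite{GD} with one trajectory per planning step. Its forecaster alone accounts for a number of planning steps of order $1/\eps$. Passing from observed frequencies to the true distribution of the output policy by Lipschitz continuity loses $N^{-1/2}$ after $N$ samples. What is new in Theorem~\ref{main}(A) is that this passage is made at rate $1/N$, with no strong concavity.

\textbf{End-to-end Guarantees:} The bounds of \cite{Cheung,Zahavy,Tiapkin} for visitation objectives scale as $\eps^{-2}$ or worse; see also \cite{LMV} for linear function approximation. These bounds include the cost of learning to plan, so they measure something different from ours. We know of no earlier $o(\eps^{-2})$ sample bound in the oracle model, either for general smooth functionals or for the state entropy.

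\textbf{Cutting Planes:} Cutting-plane methods with accuracy certificates \cite{NOR} give $\tO(S)$ calls when the state distributions are known. Estimating each to $\ell_1$ accuracy $\eps$ costs $\tO(S^2/\eps^2)$ samples overall. Stochastic cutting-plane methods \cite{MOSZ} do better, but lose a factor of the dimension when the noise is bounded only in norm. This corresponds to the endpoint $T=S$ of Theorem~\ref{main}(B). We borrow approximate centroids from \cite{BV} and the exponential change of variables from Vovk's theory of mixable losses \cite{Vovk}.

\section{Preliminaries}
\textbf{Policies \& state distributions:} We consider a finite MDP with $S$ states, discount factor $\gamma$ and a fixed initial distribution. A policy $\pi$ induces
\[ d_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi). \]
A mixture draws one of several policies at time zero and follows it forever, so its state distribution is the corresponding average. The set $\K$ of all $d_\pi$ is a compact convex subset of the simplex $\Delta_S$ \cite{Puterman}.

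\textbf{Oracles:} For $r\in\reals^S$, the call $\Plan(r,\eps_1)$ returns a policy $\pi$ with
\[ \ip{d_\pi}{r}\ge\max_{d\in\K}\ip{d}{r}-\eps_1. \]
Its choice may depend arbitrarily on the past. A \emph{sample} from $\pi$ is a fresh draw $s\sim d_\pi$. It is obtained from one episode of geometric length with mean at most $1/(1-\gamma)$.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $e_s$ for the basis vectors, and $x_+=\max\{x,0\}$. Logarithms, exponentials and quotients of vectors are taken coordinatewise. The symbol $\tO$ hides polylogarithmic factors in the parameters, including the inverse failure probability.

\textbf{Concentration:} If $X_i$ are martingale differences in a Euclidean space with $\|X_i\|\le b_i$, then by \cite[Theorem 3.5]{Pinelis},
\begin{equation}\label{pin}
\Pr\Big(\big\|\textstyle\sum_iX_i\big\|^2>2\ell\sum_ib_i^2\Big)\le2e^{-\ell}\qquad\text{for all }\ell>0.
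\end{equation}

\textbf{Log-concave distributions:} Let $\mu$ be log-concave with mean $\bar u$ and covariance $\Sigma$, and put $\|a\|_\Sigma=(a^\top\Sigma a)^{1/2}$. A point $x$ of the support is a \emph{$\zeta$-center} if $|\ip{a}{x-\bar u}|\le\zeta\|a\|_\Sigma$ for all $a$. The mean qualifies for every $\zeta$. Our theorems count only calls and samples, but we allow $\zeta>0$ so that centers can be computed by log-concave sampling \cite{BV,LV}.

\begin{lemma}\label{lc}
Let $x$ be a $\zeta$-center of $\mu$, where $\zeta\le1/20$.
\begin{enumerate}[(A)]
\item If $\|a\|_\Sigma>0$, then $\mu\{u:\ip{a}{u-x}>\|a\|_\Sigma/20\}\ge1/4$.
\item If $\max\{\zeta,\|a\|_\Sigma\}\le\theta\le1/2$, then $\E_{u\sim\mu}e^{\ip{a}{x-u}}\le e^{7\theta^2}$.
\item If the density of $\mu$ is $e^{-S\|u\|^2/2}$ times a log-concave function, then $\Sigma\preceq I/S$.
\end{enumerate}
\end{lemma}
\begin{proof}
A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>t)\le e^{1-t}$ \cite[Section 5]{LV}. Hence $\Pr(Y>1/10)\ge1/e-1/10>1/4$, which gives (A). Also $\E|Y|^k\le e\,k!$, so $\E e^{tY}\le1+2et^2\le e^{6t^2}$ for $|t|\le1/2$. Replacing $\bar u$ by $x$ costs a factor of at most $e^{\theta^2}$, which gives (B). Part (C) is the Brascamp--Lieb inequality \cite{BL}.
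\end{proof}

\section{The Objective: Concave Functionals of the State Distribution}
Given a known concave functional $R$, let $d^*$ maximize it over $\K$, and put $R^*=R(d^*)$. A policy $\pi$ is \emph{$\eps$-optimal} if $R(d_\pi)\ge R^*-\eps$.

\subsection{Two classes of reward functionals}
We call $R$ \emph{$\beta$-smooth} if it is concave on $\reals^S$ and $\|\nabla R(p)-\nabla R(q)\|\le\beta\|p-q\|$ for all $p,q$. This is the Hessian assumption of \cite{HKSV}, read on all of $\reals^S$. A separable functional given on $[0,1]^S$ can be continued linearly in each coordinate. We do not need their additional $\ell_\infty$ Lipschitz condition. We let $B>0$ bound $\|\nabla R\|_\infty$ on $\Delta_S$.

The second class contains the entropy. An \emph{$(L,M)$-representation} of $R$ at accuracy $\eps$, where $L\ge\eps$ and $M\ge1$, is a compact convex set $\V$ of positive vectors such that $v/v'\le e^M$ for all $v,v'\in\V$, and
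\[ R_\V(d):=\min_{v\in\V}\ip{d}{-L\ln v}\quad\text{satisfies}\quad|R_\V(d)-R(d)|\le0.1\eps\quad\text{on }\Delta_S. \]

\begin{lemma}\label{rep}
\leavevmode
\begin{enumerate}[(A)]
\item For $\eps\le1$, the entropy $H(d)=-\ip{d}{\ln d}$ has a $(1,\ln(20S/\eps))$-representation. So does $-\mathrm{KL}(d\|Q)$, for every positive distribution $Q$.
\item If $R$ has a supergradient $z_p$ with $\|z_p\|_\infty\le B$ at every $p\in\Delta_S$, and $\eps\le B$, then $R$ has a $(45B^2/\eps,1)$-representation.
\end{enumerate}
\end{lemma}
\begin{proof}
(A) Let $\V=\{(1-a)p+a\mathbf 1/S:p\in\Delta_S\}$ with $a=\eps/20$. Gibbs' inequality gives $R_\V\ge H$, and the choice $p=d$ gives $R_\V\le H-\ln(1-a)\le H+0.1\eps$. For the relative entropy, divide each vector of $\V$ by $Q$.

(B) Put $u_p(s)=R(p)+\ip{z_p}{e_s-p}$. Then $\ip{d}{u_p}\ge R(d)$, with equality at $p=d$, and all the numbers $u_p(s)$ lie in one interval of length $6B$. Let $\V$ be the closed convex hull of the vectors $e^{-u_p/L}$, so that $R_\V\le R$. For any random $p$, Hoeffding's lemma gives $-L\ln\E e^{-u_p/L}\ge\E u_p-36B^2/(8L)$ coordinatewise. Hence $R_\V\ge R-0.1\eps$. Finally, $6B/L\le1$.
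\end{proof}

\subsection{Landscape around the optimum}
Let $R$ be $\beta$-smooth and $r^*=\nabla R(d^*)$. We split the suboptimality into a linear and a curved part:
\[ R^*-R(p)=G(p)+D(p),\qquad G(p)=\ip{r^*}{d^*-p},\qquad D(p)=R^*+\ip{r^*}{p-d^*}-R(p). \]
The planner will control $G$, so that sampling error enters only through $D$.

\begin{lemma}\label{split}
We have $G\ge0$ on $\K$. For all $p,q\in\reals^S$,
\[ \|\nabla R(p)-r^*\|^2\le2\beta D(p),\qquad D(q)\le2D(p)+\beta\|p-q\|^2. \]
\end{lemma}
\begin{proof}
The first claim is the optimality condition at $d^*$. The function $D$ is nonnegative by concavity, and its gradient $r^*-\nabla R$ is $\beta$-Lipschitz. Therefore
\[ 0\le D\big(p-\nabla D(p)/\beta\big)\le D(p)-\|\nabla D(p)\|^2/(2\beta). \]
It follows that $\ip{\nabla D(p)}{q-p}\le D(p)+\frac\beta2\|p-q\|^2$. Substitute this into $D(q)\le D(p)+\ip{\nabla D(p)}{q-p}+\frac\beta2\|p-q\|^2$.
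\end{proof}

\section{Algorithms \& Main Results}
Each of our algorithms returns a mixture of policies produced by the planner. The simplest is Algorithm~\ref{algA}, which sees one state from each of them. Throughout, $\eps_1=0.1\eps$ and $\delta\in(0,1)$.

\begin{algorithm}[h]
\caption{Frank--Wolfe with one sample per planning call.}\label{algA}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Functional $R$, number of iterations $N$. Choose any $q_0\in\Delta_S$.
\FOR{$t=1,\dots,N$}
\STATE Set $r_t=\nabla R(q_{t-1})$ and $\pi_t=\Plan(r_t,\eps_1)$.
\STATE Draw $s_t\sim d_{\pi_t}$ and set $q_t=(1-\eta_t)q_{t-1}+\eta_te_{s_t}$, where $\eta_t=2/(t+1)$.
\ENDFOR
\RETURN the mixture in which $\pi_t$ has weight proportional to $t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{main}
Let $R$ be $\beta$-smooth, $0<\eps\le\beta$ and $\kappa=\beta/\eps$. With probability at least $1-\delta$, an $\eps$-optimal policy is found
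\begin{enumerate}[(A)]
\item by Algorithm~\ref{algA}, using $N=\lceil128\kappa\ln(4/\delta)\rceil$ planning calls and $N$ samples;
\item by the algorithm of Section~\ref{secB}, using $\tO(T)$ planning calls and $\tO(T+\kappa S^2/T)$ samples, for any chosen integer $T\in[S,S^2]$.
\end{enumerate}
All rewards given to the planner satisfy $\|r\|_\infty\le B$. In particular, $\tO(\kappa)$ samples and $\tO(\min\{\kappa,S^2\})$ calls suffice simultaneously.
\end{theorem}

The last claim follows from (A) when $\kappa\le S^2$, and from (B) with $T=S^2$ otherwise. For the entropy there is no tension between the two resources. We state this result before turning to the proofs.

\begin{theorem}\label{mix}
Suppose that $R$ has an $(L,M)$-representation at accuracy $\eps$. With probability at least $1-\delta$, Algorithm~\ref{algC} returns an $\eps$-optimal policy. It uses $\lceil20S\ln(220L/\eps)\rceil$ planning calls and
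\[ O\Big(\frac{LM}{\eps}\Big(S\log\frac{2LM}{\eps}+\log\frac1\delta\Big)\Big)\quad\text{samples.} \]
\end{theorem}

Combining this with Lemma~\ref{rep} gives the following.

\begin{corollary}\label{entropy}
For $\eps\le1$, the objectives $H(d_\pi)$ and $-\mathrm{KL}(d_\pi\|Q)$ can be maximized to within $\eps$ using $\lceil20S\ln(220/\eps)\rceil$ planning calls and $\tO(S/\eps)$ samples. For any concave $R$ with supergradients bounded by $B\ge\eps$, smooth or not, $O(S\log(2B/\eps))$ calls and $\tO(SB^2/\eps^2)$ samples suffice.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{main}(A)]
Write $d_t=d_{\pi_t}$, $\xi_t=e_{s_t}-d_t$ and $A_t=t(t+1)/2$. The mixture after $t\ge1$ steps has state distribution $\bar d_t=A_t^{-1}\sum_{i\le t}i\,d_i$, and
\begin{equation}\label{noise}
A_t(q_t-\bar d_t)=\textstyle\sum_{i\le t}i\,\xi_i.
\end{equation}
Our potential evaluates the linear part at the true distribution and the curved part at the observed one:
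\[ \Psi_t=G(\bar d_t)+D(q_t)=R^*-R(q_t)+\ip{r^*}{q_t-\bar d_t},\qquad U_t=A_t\Psi_t,\qquad U_0=0. \]

The planner's guarantee and concavity give $\ip{r_t}{d_t-q_{t-1}}\ge R^*-R(q_{t-1})-\eps_1$. Since $\|e_{s_t}-q_{t-1}\|^2\le2$, smoothness yields
\[ R^*-R(q_t)\le(1-\eta_t)(R^*-R(q_{t-1}))-\eta_t\ip{r_t}{\xi_t}+\eta_t\eps_1+\beta\eta_t^2. \]
Multiplying by $A_t$ and using \eqref{noise}, we obtain
\begin{equation}\label{rec}
U_t\le U_{t-1}+t\ip{r^*-r_t}{\xi_t}+t\eps_1+2\beta.
\end{equation}
In particular $U_1\le\eps_1+4\beta$, because $\|r^*-r_1\|\le\sqrt2\beta$ and $\|\xi_1\|\le\sqrt2$.

The noise in \eqref{rec} is controlled by the potential itself. For $t\ge2$, Lemma~\ref{split} gives
\[ t^2\|r^*-r_t\|^2\le2\beta t^2\Psi_{t-1}\le8\beta U_{t-1}. \]
Given the past and $\pi_t$, the noise term has mean zero and lies in an interval of length $2t\|r^*-r_t\|$. By Hoeffding's lemma, for $\lambda>0$,
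\[ \E e^{\lambda U_t}\le e^{\lambda(t\eps_1+2\beta)}\,\E e^{(\lambda+4\beta\lambda^2)U_{t-1}}. \]
We unroll this recursion in the manner of \cite{HLPR}. The numbers $\lambda_t=1/(4\beta(N+t))$ satisfy $\lambda_t+4\beta\lambda_t^2\le\lambda_{t-1}\le2\lambda_N$. Since $U_t\ge0$,
\[ \E e^{\lambda_NU_N}\le\exp\big(2\lambda_N(A_N\eps_1+2\beta(N+1))\big). \]
By Markov's inequality, with probability at least $1-\delta/2$,
\[ \Psi_N\le2\eps_1+\frac{8\beta+16\beta\ln(2/\delta)}{N}. \]

By \eqref{pin} and \eqref{noise}, we also have $\|q_N-\bar d_N\|^2\le16\ln(4/\delta)/N$ with probability at least $1-\delta/2$. When both events hold, Lemma~\ref{split} gives
\[ R^*-R(\bar d_N)=G(\bar d_N)+D(\bar d_N)\le2\Psi_N+\beta\|q_N-\bar d_N\|^2\le4\eps_1+\frac{64\beta\ln(4/\delta)}{N}\le\eps.\qedhere \]
\end{proof}

\subsection{Fewer planning calls for smooth functionals}\label{secB}
For part (B) we search over rewards, maintaining a log-concave distribution of candidates. Most answers of the planner are sampled coarsely and used for an unbiased linear update, whose noise averages out. Only $\tO(S)$ answers are sampled finely and used to cut the support. The next lemma isolates this search.

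\begin{lemma}\label{cert}
Let $\C$ be a convex body in the unit ball of $\reals^S$. Suppose that each query $x_j\in\C$ fixes a vector $g_j$ with $\|g_j\|\le11$, which may depend arbitrarily on the past. Suppose that we can then draw independent unbiased estimates of $g_j$, each within distance $2$ of it. For $\alpha\in(0,1)$ and an integer $T\in[S,S^2]$, Algorithm~\ref{algB} makes $\tO(T)$ queries and draws $\tO(T+S^2/(T\alpha^2))$ estimates. With probability at least $1-\delta$, it returns a probability vector $w$ with
\[ \textstyle\sum_jw_j\ip{g_j}{x_j-u}\le\alpha\qquad\text{for all }u\in\C. \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(B)]
Define the convex functions
\[ \psi(u)=\max_{\|p\|\le10}\{R(p)-\ip{p}{u}\},\qquad\phi_d(u)=\ip{d}{u}+\psi(u). \]
For $d\in\K$ we have $\phi_d(\nabla R(d))=R(d)$ and $\phi_d(r^*)=R^*-G(d)\le R^*$. If $\|u-r^*\|\le9\beta$, then $p=d^*-(u-r^*)/\beta$ is feasible in the definition of $\psi$, and smoothness gives
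\begin{equation}\label{growth}
\phi_{d^*}(u)\ge R^*+\|u-r^*\|^2/(2\beta).
\end{equation}

\emph{The algorithm.} We run stages with accuracies $\tau=4^k\eps/2$ for $k=k_0,\dots,0$. Here $k_0\ge0$ is the least integer with $4^{k_0}\eps/2\ge\beta/8$, so that $\eps_1\le\tau\le\beta/2$ in every stage. A stage has a radius $\rho=8\sqrt{\beta\tau}\le6\beta$ and a center $c\in[-B,B]^S$. We maintain the invariant $\|c-r^*\|\le\rho/2$, which holds initially for $c=\nabla R(q_0)$ with any $q_0\in\Delta_S$.

The stage applies Lemma~\ref{cert}, after translating and rescaling, to
\[ \C=\{u:\|u-c\|\le\rho,\ \|u\|_\infty\le B\}, \]
with $\alpha=\tau/\rho$ and failure probability $\delta/(k_0+1)$. On a query $r_j\in\C$, we call $\pi_j=\Plan(r_j,\eps_1)$ and find a maximizer $p_j$ in the definition of $\psi(r_j)$. We put $g_j=d_{\pi_j}-p_j$, so a sample $s$ from $\pi_j$ provides the estimate $e_s-p_j$. The next center is $\bar r=\sum_jw_jr_j$. The last stage outputs the mixture of its policies with weights $w$.

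\emph{Analysis.} Let $\bar d=\sum_jw_jd_{\pi_j}$. Since $-p_j$ is a subgradient of $\psi$ at $r_j$, the planner's guarantee gives
\[ \ip{g_j}{r_j-u}\ge\phi_{d^*}(r_j)-\eps_1-\phi_{d_{\pi_j}}(u). \]
Averaging and applying Lemma~\ref{cert}, we get
\begin{equation}\label{gap}
\phi_{d^*}(\bar r)-\phi_{\bar d}(u)\le2\tau\qquad\text{for all }u\in\C.
\end{equation}
We have $\|\bar r-r^*\|\le3\rho/2\le9\beta$, so \eqref{growth} applies to $\bar r$. Taking $u=r^*$ in \eqref{gap} now gives $\|\bar r-r^*\|\le2\sqrt{\beta\tau}=\rho/4$. This is the invariant for the next stage.

We claim that $\Gamma=R^*-R(\bar d)$ is at most $2\tau$. Assume $\Gamma>0$, and let
\[ t=\min\{1,\sqrt{8\tau/\Gamma}\},\qquad u=(1-t)r^*+t\nabla R(\bar d). \]
By Lemma~\ref{split}, $\|u-r^*\|\le t\sqrt{2\beta\Gamma}\le\rho/2$, so $u\in\C$. Convexity gives $\phi_{\bar d}(u)\le R^*-t\Gamma$. Hence $t\Gamma\le2\tau$, by \eqref{growth} and \eqref{gap}. If $t<1$, then $t\Gamma=\sqrt{8\tau\Gamma}>8\tau$, a contradiction. So $t=1$, and the claim follows.

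In the last stage $2\tau=\eps$. There are $O(\log2\kappa)$ stages, and $\alpha^{-2}\le128\kappa$ in each. This gives the stated counts.
\end{proof}

It remains to prove Lemma~\ref{cert}. Choose $\Lambda=O(\log(2/\alpha))$ with $\Lambda\ge8$ and $\Lambda>800(3+\ln(104\Lambda/\alpha))$, and set
\[ \theta=\tfrac12\sqrt{S/T},\qquad\sigma=\frac{\alpha}{\theta\Lambda},\qquad\eta=\frac{\theta}{50\sigma}=\frac{S\Lambda}{200\alpha T},\qquad n=T+\lceil S\Lambda\rceil, \]
\[ \ell=\ln(6n/\delta),\qquad m=\lceil8\ell/(S\sigma^2)\rceil,\qquad m'=\lceil128\ell/\sigma^2\rceil. \]

\begin{algorithm}[h]
\caption{Search with coarse linear updates and fine cuts.}\label{algB}
\begin{algorithmic}[1]
\STATE Start with the unnormalized density $\nu(u)=e^{-S\|u\|^2/2}\,\mathbf 1\{u\in\C\}$.
\REPEAT
\STATE Query a $(\theta/10)$-center $x_j$ of the normalized $\nu$, whose covariance we denote by $\Sigma$.
\STATE Let $\tilde g_j$ be the mean of $m$ estimates. Call the step \emph{flat} if $\|\tilde g_j\|_\Sigma<22\sigma$ and \emph{steep} if $\|\tilde g_j\|_\Sigma>48\sigma$. In between, choose either.
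\STATE If flat, let $\hat g_j$ be the mean of $m$ fresh estimates, and multiply $\nu(u)$ by $e^{\eta\ip{\hat g_j}{x_j-u}}$.
\STATE If steep, let $\hat g_j$ be the mean of $m'$ fresh estimates, and multiply $\nu(u)$ by $\mathbf 1\{\ip{\hat g_j}{x_j-u}\ge-\sigma\}$.
\UNTIL{there have been $T$ flat steps or $\lceil S\Lambda\rceil$ steep steps.}
\STATE Find a convex combination $\lambda_0f_0+\sum_{j\text{ steep}}\lambda_jf_j$ that is negative on $\C$, where
\[ f_0(u)=\frac{\alpha T}2+\sum_{j\text{ flat}}\big(\ip{\hat g_j}{x_j-u}-\alpha\big),\qquad f_j(u)=\ip{\hat g_j}{x_j-u}+\frac\sigma2. \]
\RETURN weights $w_j$ proportional to $\lambda_0$ for flat $j$ and to $\lambda_j$ for steep $j$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{cert}]
There are at most $n$ queries and $2nm+\lceil S\Lambda\rceil m'$ estimates. Since $\sigma^{-2}=S\Lambda^2/(4T\alpha^2)$, the counts are as stated.

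\emph{The good event.} By \eqref{pin} and a union bound, with probability at least $1-\delta$, every mean of $m$ estimates has error at most $\sigma\sqrt S$, every mean of $m'$ estimates has error at most $\sigma/4$, and
\[ \textstyle\sum_{j\text{ flat}}\ip{g_j-\hat g_j}{x_j-u}\le\alpha T/2\qquad\text{for all }u\in\C. \]
For the last bound, write the sum as the inner product of $(1,-u)$ with $\sum_{j\text{ flat}}(\ip{g_j-\hat g_j}{x_j},\,g_j-\hat g_j)$. Each step is labeled before its fresh estimates are drawn. So the latter vector is a sum of at most $mT$ martingale differences, each of norm at most $2\sqrt2/m$. The inner product is then at most $\sqrt{32T\ell/m}\le4\alpha T/\Lambda\le\alpha T/2$.

On this event, for all $u\in\C$,
\[ f_0(u)\ge\textstyle\sum_{j\text{ flat}}(\ip{g_j}{x_j-u}-\alpha),\qquad f_j(u)\ge\ip{g_j}{x_j-u}-\alpha\quad\text{for steep }j. \]
A combination that is negative on $\C$ therefore yields weights that are not all zero and have the required property. By the minimax theorem, it is enough to show that at each $u\in\C$ one of these affine functions is negative.

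\emph{Upper bound on the mass.} Lemma~\ref{lc}(C) gives $\|\hat g_j-\tilde g_j\|_\Sigma\le2\sigma$. In a flat step $\|\eta\hat g_j\|_\Sigma\le\theta$, so by Lemma~\ref{lc}(B) the mass of $\nu$ grows by a factor of at most $e^{7\theta^2}$. In a steep step $\|\hat g_j\|_\Sigma\ge20\sigma$, so by Lemma~\ref{lc}(A), applied to $\pm\hat g_j$, between one quarter and three quarters of the mass is removed. If there are $k$ steep steps, the final mass is at most $\mathrm{vol}(\C)\,e^{2S-k/4}$.

\emph{Lower bound on the mass.} Fix $u\in\C$ with $f_j(u)\ge0$ for every steep $j$. Put $X=\sum_{j\text{ flat}}\ip{\hat g_j}{x_j-u}$ and $\iota=\alpha/(104\Lambda)$. Every $u'\in(1-\iota)u+\iota\C$ satisfies
\[ |\ip{\hat g_j}{u-u'}|\le26\iota\le\min\{\sigma/2,\alpha/4\}. \]
All such points survive every cut, so the final mass is at least $\iota^S\,\mathrm{vol}(\C)\,e^{-S/2+\eta(X-\alpha T/4)}$.

Comparing the two bounds gives $\eta(X-\alpha T/4)\le S(3+\ln(1/\iota))-k/4$. By the choice of $\Lambda$ and $\eta$, this implies $X<\alpha T/2-50\alpha Tk/(S\Lambda)$. If there are $T'$ flat steps, then
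\[ f_0(u)<\alpha(T-T')-\frac{50\alpha Tk}{S\Lambda}\le0, \]
because $T'=T$ or $k\ge S\Lambda$ at termination.
\end{proof}

\subsection{Entropic objectives}
For the reward $-L\ln v_j$, the natural cut on the candidates $v\in\V$ involves $\ip{d_{\pi_j}}{\ln(v/v_j)}$. Estimating this quantity to within $\alpha$ can take order $\alpha^{-2}$ samples. We replace $\ln x$ by its upper bound $x-1$. The cut becomes affine in $v$, and the slack $x-1-\ln x$ absorbs the variance, so that about $\alpha^{-1}$ samples suffice. Set
\[ \alpha=\frac{\eps}{10L},\qquad T=\Big\lceil20S\ln\frac{22}\alpha\Big\rceil,\qquad\ell=S\ln\Big(2+\frac M\alpha\Big)+\ln\frac1\delta,\qquad m=\Big\lceil\frac{40M}\alpha\Big(1+\frac\ell T\Big)\Big\rceil. \]

\begin{algorithm}[h]
\caption{Maximum-entropy exploration by soft cuts.}\label{algC}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An $(L,M)$-representation $\V$. Let $\mu_1$ be uniform on $\V$, within its affine hull.
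\FOR{$j=1,\dots,T$}
\STATE Let $v_j$ be a $(1/20)$-center of $\mu_j$, and let $\pi_j=\Plan(-L\ln v_j,\eps_1)$.
\STATE Let $\hat d_j$ be the empirical distribution of $m$ samples from $\pi_j$.
\STATE Define $c_j(v)=\ip{\hat d_j}{v/v_j}-1$ and $h_j(v)=(1-c_j(v)/\alpha)_+$. Set $\mu_{j+1}\propto e^{-h_j}\mu_j$.
\ENDFOR
\STATE Choose $w\in[0,1]^T$ maximizing $\min_{v\in\V}\sum_jw_j(1-c_j(v)/\alpha)$.
\RETURN the mixture in which $\pi_j$ has weight $w_j/W$, where $W=\sum_jw_j$.
\end{algorithmic}
\end{algorithm}

For the entropy $\V$ is a simplex, so the final weights are the solution of a linear program. The analysis rests on two lemmas. The first holds whatever the samples are, and leaves a margin of $\alpha T/20$. The second shows that this margin covers the sampling error.

\begin{lemma}\label{margin}
For all $v\in\V$, we have $\sum_jw_jc_j(v)\le\alpha W-\alpha T/20$. In particular, $W>0$.
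\end{lemma}

\begin{lemma}\label{dev}
Let $Y_j(v)=\ip{d_{\pi_j}}{\ln(v/v_j)}-c_j(v)$. With probability at least $1-\delta$, simultaneously for all $v\in\V$ and $w\in[0,1]^T$,
\[ \textstyle\sum_jw_jY_j(v)\le\alpha\sum_jw_j+\alpha T/20. \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{mix}]
Adding the two lemmas gives $\sum_jw_j\ip{d_{\pi_j}}{\ln(v/v_j)}\le2\alpha W$ for all $v\in\V$. The planner guarantees
\[ \ip{d_{\pi_j}}{-L\ln v_j}\ge\ip{d^*}{-L\ln v_j}-\eps_1\ge R_\V(d^*)-\eps_1. \]
So the state distribution $\bar d$ of the output satisfies $\ip{\bar d}{-L\ln v}\ge R_\V(d^*)-\eps_1-2L\alpha$ for all $v\in\V$. Minimizing over $v$ gives $R_\V(\bar d)\ge R_\V(d^*)-0.3\eps$, and hence $R(\bar d)\ge R^*-0.5\eps$. The algorithm uses $T$ calls and $mT$ samples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{margin}]
Each $h_j$ is convex and nonnegative, so each $\mu_j$ is log-concave. The affine function $c_j$ vanishes at $v_j$. Hence $\mu_j\{c_j\le0\}\ge1/4$, by Lemma~\ref{lc}(A), or trivially if $c_j$ is constant on $\V$. On this set $h_j\ge1$. Therefore $\E_{\mu_j}e^{-h_j}\le1-(1-1/e)/4\le e^{-0.15}$, and
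\[ \E_{\mu_1}e^{-\sum_jh_j}\le e^{-0.15T}. \]

Fix $v\in\V$ and let $\iota=\alpha/22$. Since $c_j\ge-1$, we have $h_j\le1+1/\alpha$ on $\V$. By convexity and $\alpha\le0.1$, it follows that $h_j\le h_j(v)+0.05$ on $(1-\iota)v+\iota\V$. This set has $\mu_1$-measure at least $\iota^S$. Consequently,
\[ \textstyle\sum_jh_j(v)\ge0.1T-S\ln(22/\alpha)\ge T/20. \]
The left side equals $\max_{w\in[0,1]^T}\sum_jw_j(1-c_j(v)/\alpha)$. By the minimax theorem, the chosen $w$ attains at least $T/20$ against every $v$. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dev}]
Let $\lambda=1/(2M)\le1/2$. We first show that
\begin{equation}\label{scalar}
e^{-\lambda(x-1)}\le1-\lambda\ln x\qquad\text{for }0<x\le e^M.
\end{equation}
The right side minus the left vanishes at $x=1$, and its derivative has the sign of $\ln x-\lambda(x-1)$. This sign is negative on $(0,1)$, positive on $(1,x_0)$ for some $x_0>2$, and negative after $x_0$. So \eqref{scalar} holds on $(0,x_0]$. For $x_0<x\le e^M$, the left side is at most $1/x<1/2$, and the right side is at least $1/2$.

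Round each coordinate of $v\in\V$ down to an integer power of $e^\alpha$, and call the result $\tilde v$. This gives at most $(2+M/\alpha)^S$ vectors. Since $\tilde v\le v\le e^\alpha\tilde v$, we have $Y_j(v)\le Y_j(\tilde v)+\alpha$.

Fix one such $\tilde v$, and condition on everything before the samples of step $j$. For a sample $s$, the ratio $X=\tilde v(s)/v_j(s)$ is at most $e^M$. So \eqref{scalar} gives $\E e^{-\lambda(X-1)}\le e^{-\lambda\E\ln X}$. The $m$ samples are independent, and thus, conditionally,
\[ \E e^{\lambda mY_j(\tilde v)}\le1,\qquad\E e^{\lambda mY_j(\tilde v)_+}\le2. \]
Iterating over $j$ gives $\E\exp(\lambda m\sum_jY_j(\tilde v)_+)\le2^T$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\tilde v$ satisfies
\[ \sum_jY_j(\tilde v)_+\le\frac{T+\ell}{\lambda m}\le\frac{\alpha T}{20}. \]
The lemma follows, because $w_jY_j(v)\le Y_j(\tilde v)_++\alpha w_j$.
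\end{proof}

\section{Lower Bounds}
The bounds below allow an exact planner, observation of whole episodes, and arbitrary output policies. The bound on calls adapts the sparsity argument of \cite{Jaggi,Lan}.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that the following holds for $S\ge6$ and $\gamma=1/2$. Consider an algorithm that returns an $\eps$-optimal policy with probability at least $2/3$, for every MDP with $S$ states and every exact planner. Suppose that it uses at most $P$ calls and $N$ episodes, whatever the number of actions.
\begin{enumerate}[(A)]
\item If it does so for the entropy, and $\eps\le c$, then $N\ge cS/\eps$ and $P\ge cS$.
\item If it does so for all $\beta$-smooth functionals with $B=\beta$, and $\kappa\ge1/c$, then $N\ge c\kappa$ and $P\ge c\min\{\kappa,S\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both constructions, unused states are unreachable.

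\emph{Episodes.} The initial state is uniform on $\{1,\dots,k\}$. From state $i$, action $0$ leads to an absorbing state $b_i$. Action $1$ leads to an absorbing state $a_i$ with probability $\theta_i$, and to $b_i$ otherwise. The $\theta_i$ are independent and uniform on $\{3/4-\alpha,3/4+\alpha\}$, where $\alpha\le1/8$. The planner chooses action $1$ at $i$ exactly when $r(a_i)>r(b_i)$. It is exact, and its answers reveal nothing about $\theta$.

Let $u_i$ be the probability that the output policy takes action $1$ at $i$. Guess $\theta_i$ by choosing the candidate value $\theta'$ for which $1/(2\theta')$ is closer to $u_i$. The two values of $1/(2\theta')$ differ by at least $\alpha$, so a wrong guess implies $|u_i\theta_i-1/2|\ge\alpha/4$.

An episode starts at $i$ with probability $1/k$. By the chain rule, flipping $\theta_i$ changes the law of the transcript by at most $37N\alpha^2/k$ in relative entropy. If $N\le k/(2000\alpha^2)$, Pinsker's inequality shows that each guess is wrong with probability at least $0.45$. Then at least $k/8$ guesses are wrong with probability greater than $1/3$, and in that case
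\[ E:=\frac1k\sum_i(u_i\theta_i-1/2)^2\ge\frac{\alpha^2}{128}. \]

The entropy of the output is $\ln(2k)+\frac1{2k}\sum_iH_2(u_i\theta_i)$, where $H_2$ is the binary entropy. Since $\ln2-H_2(x)\ge2(x-1/2)^2$, the suboptimality is at least $E$. Taking $k=\lfloor S/3\rfloor$ and $\alpha=12\sqrt\eps$ proves the bound on $N$ in (A). For (B), take $k=1$ and $R(d)=-\frac\beta2(d(a_1)-1/4)^2$. The suboptimality is then $\beta E/8$, and we take $\alpha=12\sqrt{8/\kappa}$.

\emph{Calls.} There is one initial state, together with absorbing states $0,1,\dots,k$. For each $i\ge1$, exactly one \emph{useful} action leads to $i$. All other actions, including one public action, lead to $0$. The useful actions receive uniformly random distinct labels among $A$ non-public labels. The planner returns an optimal action that is either useful or public.

Consider a modified run in which labels not yet returned by the planner always lead to $0$. There, the unreturned useful actions are uniformly placed among the unreturned labels. So every executed policy, and the output, puts expected mass at most $k/(A-k)$ on them. Since $N$ is fixed, as $A\to\infty$ the true and modified runs agree with probability tending to one, and the mass that the output puts on unreturned useful actions tends to zero in probability.

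If $P\le k/4$, at least $3k/4$ absorbing states therefore receive vanishing mass. For $k=S-2$, the entropy falls short by at least $\frac12\ln\frac{k+1}{k/4+1}-o(1)>0.4$, which proves (A). For (B), take $k=\min\{S-2,\lfloor\kappa/11\rfloor\}$ and $R(d)=-\frac\beta2\sum_{i=1}^k(d(i)-\frac1{2k})^2$. The shortfall is at least $3\beta/(32k)-o(1)>\eps$.
\end{proof}

\end{document}
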